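# A sharp threshold for accelerating split null point algorithms in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding $x\in C$ with $Ax\in B^{-1}(0)$, where $A$ acts between $p$-uniformly convex and uniformly smooth Banach spaces. The maximal monotone operator $B$ is accessed through its metric resolvents, with parameters at most one. Bregman projections give a residual of order $n^{-1/p}$ after $n$ evaluations. Suppose that the target space is $s$-uniformly smooth. We prove that deterministic methods can improve this order for all such pairs of spaces if and only if $1/p+1/s<1$. The improvement comes from an algorithm that extrapolates in the target space and has residual $O\big((\log n/n)^{(1+1/p-1/s)/2}\big)$. In general it is necessary to leave the range of $A$: from $\ell_p$ to the 2-uniformly smooth space $\ell_2(\ell_p)$, every deterministic method that evaluates resolvents only at points $Ax$ has worst-case residual at least of order $n^{-1/p}(\log n)^{-3/2}$. This bound holds for all inertial terms, step sizes and hybrid projections.

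*Keywords:* split feasibility problem, metric resolvent, inertial algorithm, uniformly convex Banach space, uniformly smooth Banach space, oracle complexity.

*2020 MSC:* 47H05, 47J25, 46B20, 90C60.

## 1. Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $C\subset E_1$ and $Q\subset E_2$ be non-empty, closed and convex. The Split Feasibility Problem (SFP) of Censor and Elfving [7] asks for $x\in C$ with $Ax\in Q$. In Hilbert spaces the standard method is Byrne's CQ algorithm [5],
$$x_{n+1}=P_C\big(x_n-\mu A^*(I-P_Q)Ax_n\big).$$
Schöpfer, Schuster and Louis [21] carried it over to $p$-uniformly convex and uniformly smooth spaces.

Replacing $Q$ by the zero set of a maximal monotone operator $B:E_2\to2^{E_2^*}$ gives a split null point problem (see [6, 22]):
$$\text{Find } x\in C \text{ such that } Ax\in B^{-1}(0).\tag{1.1}$$
Owolabi, Taiwo, Jolaoso and Mewomo [18] studied (1.1) with an additional constraint $x=Tx$. Their algorithm computes
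$$\begin{cases}w_n=J^{-1}\big(Jx_n+\vartheta_n(Jx_n-Jx_{n-1})\big),\\ v_n=\Pi_CJ^{-1}\big(Jw_n-\mu_nA^*J(I-Q_{r_n})Aw_n\big),\end{cases}\tag{1.2}$$
followed by a Mann step for $T$ and a hybrid projection. Here $J$ is the duality mapping, $\Pi_C$ is the Bregman projection and $Q_r$ is the metric resolvent of $B$. The inertial term is meant to accelerate convergence, and the evidence for this in [18] is numerical. We ask whether acceleration is possible under these hypotheses, and which methods can achieve it.

Acceleration is understood in two neighbouring settings. For one monotone operator in a Hilbert space, Halpern's anchoring [11] gives the optimal residual order $1/n$ [13, 19]. For smooth convex minimization in non-Euclidean norms, optimal methods and lower bounds go back to [15, 10]; see [20] for gradient norms and [1] for $\ell_p$ proximal oracles. The first theory uses nonexpansiveness, and the second uses an objective function. Problem (1.1) has neither, since even metric projections can expand distances outside Hilbert space. Laude and Patrinos [14] discuss this difficulty for a single operator in finite dimensions.

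We measure the error of $x\in C$ by the residual $\|(I-Q_1)Ax\|$. We consider deterministic methods that make $n$ evaluations of resolvents $Q_r$ with $r\le1$. A standard argument gives the order $n^{-1/p}$ (Lemma 2.4). Let $E_2$ be $s$-uniformly smooth, and let $1/s+1/t=1$. Our results, collected in Theorem 3.6, are the following.

1. A method that extrapolates in $E_2$ attains the order $(\log n/n)^{(1/p+1/t)/2}$. This improves on $n^{-1/p}$ exactly when $t<p$. For a 2-uniformly smooth target, the exponent exceeds $1/4$ however large $p$ is.
2. If $t\ge p$, there is a space satisfying the hypotheses in which no method improves on $n^{-1/p}$. In particular, the hypotheses of [18] alone do not permit acceleration.
3. For $E_1=\ell_p$ and $E_2=\ell_2(\ell_p)$, methods that evaluate the resolvent only on the range of $A$ gain at most a factor $(\log n)^{3/2}$ over $n^{-1/p}$. This covers (1.2) with $r_n\le1$ and any rules for $\vartheta_n$ and $\mu_n$. For $p>2$ our method has a better worst-case exponent than all of them.

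To my knowledge, neither the threshold nor this separation was known. The lower bounds also apply to the problem of [18], by taking $T=I$.

The outer step of our algorithm has the Bregman primal–dual form of Chambolle and Pock [8], and it adds back residuals as in [17]. The exponent $1/p+1/t$ is familiar from [15]. The inner loop is a Halpern iteration, analysed through a duality gap as for conditional gradient methods [2]. The final averaging uses the idea of the transportation formula [3]. The lower bounds use the resisting oracle of Nemirovsky and Yudin [16], and the main work there is to construct the norm and the monotone operators.

## 2. Preliminaries

Throughout, $2\le p<\infty$, $1<s\le2$, and
$$\frac1p+\frac1q=1,\qquad \frac1s+\frac1t=1,\qquad \theta=\frac1p+\frac1t\le1.$$
A space is *$p$-uniformly convex* if its modulus of convexity is at least $c\epsilon^p$. It is *$s$-uniformly smooth* if its modulus of smoothness is at most $K\epsilon^s$, and then its dual is $t$-uniformly convex.

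We call $(E_1,E_2)$ a *$(p,s)$-pair* if both spaces are $p$-uniformly convex and uniformly smooth and $E_2$ is $s$-uniformly smooth. We always work with such a pair. The letters $c,K$ denote positive constants that depend only on $p$, $s$ and the spaces, and may change from line to line.

On either space, $J$ is the gradient of $\frac1p\|\cdot\|^p$. Its inverse is the gradient of $\frac1q\|\cdot\|^q$ on the dual. The Bregman distance
$$\Delta(x,y)=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|y\|^p$$
is non-negative, is convex in $x$, and satisfies
$$\Delta(x,y)=\Delta(x,z)+\Delta(z,y)+\langle Jz-Jy,x-z\rangle.\tag{2.1}$$
The Bregman projection $\Pi_Cy$ minimizes $\Delta(\cdot,y)$ over $C$. If $x^+=\Pi_CJ^{-1}(Jx-g)$, the optimality condition and (2.1) give
$$\langle g,x^+-\xi\rangle\le\Delta(\xi,x)-\Delta(\xi,x^+)-\Delta(x^+,x),\qquad \xi\in C.\tag{2.2}$$

**Lemma 2.1.** *There are $\tau,c>0$ such that*
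$$\Delta(x,y)\ge\tau\|x-y\|^p,\qquad x,y\in E_1,\tag{2.3}$$
$$\Delta(b,a)\ge c\,d^t(\|Jb\|+d)^{q-t},\qquad a\ne b\in E_2,\quad d=\|Ja-Jb\|.\tag{2.4}$$

*Proof.* Let $\gamma>1$, and let $j$ be the gradient of $\frac1\gamma\|\cdot\|^\gamma$ on a smooth $m$-uniformly convex space. The inequality of Xu and Roach [23] gives
$$\langle jx-jy,x-y\rangle\ge c\max\{\|x\|,\|y\|\}^{\gamma-m}\|x-y\|^m .$$
Integrate along a segment, first in $E_1$ with $\gamma=m=p$, and then in $E_2^*$, from $Jb$ to $Ja$, with $\gamma=q$ and $m=t$. □

For $w\in E_2$ and $r>0$, the metric resolvent $Q_rw$ is the unique $y$ with $J(w-y)\in rBy$ (see [4]). We write $\Gamma=C\cap A^{-1}(B^{-1}(0))$ and
$$\operatorname{res}(x)=\|Ax-Q_1Ax\|.$$
For $\zeta\in B^{-1}(0)$, monotonicity gives
$$\langle J(w-Q_1w),Q_1w-\zeta\rangle\ge0,\qquad\text{and hence}\qquad\|w-Q_1w\|\le\|w-\zeta\|.\tag{2.5}$$

**Lemma 2.2.** [12] *If $\Omega\subset\mathbb R^k$ is non-empty, compact and convex and $\Psi:\Omega\to\mathbb R^k$ is continuous, then some $\lambda\in\Omega$ satisfies $\langle\Psi(\lambda),\lambda'-\lambda\rangle\ge0$ for all $\lambda'\in\Omega$.*

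**Definition 2.3.** An *$n$-step method* is a deterministic rule that knows the spaces, $A\neq0$, $C$ and a number $R>0$. For $k=1,\dots,n$ it chooses $w_k\in E_2$ and $r_k\in(0,1]$ from the previous answers, and it receives $Q_{r_k}w_k$. It then returns a point $x\in C$. It is a *range method* if every $w_k$ lies in $A(E_1)$. Put
$$e_n(E_1,E_2)=\sup_{A,C,R}\ \inf_{\text{methods}}\ \sup_B\ \frac{\operatorname{res}(x)}{\|A\|R},$$
where $B$ runs over the maximal monotone operators for which $\Gamma$ contains a point of norm at most $R$. Define $e_n^{\rm ran}$ in the same way, using range methods.

An upper bound on $r_k$ is needed to distinguish (1.1) from the SFP, because $Q_r$ tends to the metric projection onto $B^{-1}(0)$ as $r\to\infty$. The following standard estimate is our benchmark.

**Lemma 2.4.** $e_n\le e_n^{\rm ran}\le(p\tau n)^{-1/p}$.

*Proof.* Let $x_1=\Pi_C0$, $u_k=Ax_k-Q_1Ax_k$ and $x_{k+1}=\Pi_{C_k}x_k$, where
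$$C_k=\{x\in C:\langle Ju_k,Ax-Q_1Ax_k\rangle\le0\}.$$
By (2.5), $\Gamma\subset C_k$. Since $x_{k+1}\in C_k$, we have $\|u_k\|\le\|A\|\|x_{k+1}-x_k\|$. By (2.2) and (2.3), $\tau\sum_k\|x_{k+1}-x_k\|^p\le R^p/p$. Return the $x_k$, $k\le n$, with the smallest residual. □

## 3. Main results

**Algorithm 3.1.** Choose $x_0\in E_1$, an integer $N\ge2$ and $\varepsilon>0$. Put $\ell=1+\lceil(p+2t)N\log N\rceil$ and $b_{-1}=b_0=0$. For $k=1,\dots,N$ compute
$$\begin{cases}
x_k=\Pi_CJ^{-1}\Big(Jx_{k-1}-\dfrac1{N\varepsilon^p}A^*(2Jb_{k-1}-Jb_{k-2})\Big),\\[1mm]
w_k=Ax_k+Nb_{k-1},\\[1mm]
y^0=w_k,\qquad y^j=Q_1\big(\tfrac1Nw_k+(1-\tfrac1N)y^{j-1}\big)\quad(1\le j\le\ell),\\[1mm]
y_k=y^\ell,\qquad b_k=(w_k-y_k)/N.
\end{cases}\tag{3.1}$$
Return $\bar x=\frac1N\sum_{k=1}^Nx_k$.

The algorithm makes $N\ell=O(N^2\log N)$ resolvent evaluations, and it applies each of $A$, $A^*$ and $\Pi_C$ only $N$ times. Note that
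$$N(b_k-b_{k-1})=Ax_k-y_k.\tag{3.2}$$
Thus $w_k$ is $Ax_k$ shifted by all the earlier discrepancies. In general it lies outside the range of $A$.

We first show that the inner loop nearly solves $Jb_k\in By_k$. No Lipschitz property of $Q_1$ is needed.

**Lemma 3.2.** *Let $z\in\Gamma$ and $\beta_k=\|w_k-Az\|/N$. There is $g_k\in By_k$ such that*
$$\|b_k\|\le K\beta_k,\qquad\|g_k-Jb_k\|\le KN^{-2}\beta_k^{p-1}.$$

*Proof.* We drop the index $k$. We may assume $\beta>0$, since otherwise $y^j=w=Az$ for all $j$. Put
$$u^j=\tfrac1Nw+(1-\tfrac1N)y^{j-1}-y^j,\qquad b^j=(w-y^j)/N,\qquad G_j=\Delta(b^j,u^j).$$
Then $Ju^j\in By^j$, and
$$b^j=(1-\tfrac1N)b^{j-1}+\tfrac1Nu^j,\qquad u^j-b^{j-1}=y^{j-1}-y^j.$$
Convexity gives $G_j\le(1-\frac1N)\Delta(b^{j-1},u^j)$. For $j\ge2$, identity (2.1) and the monotonicity of $B$ give
$$\Delta(b^{j-1},u^j)\le G_{j-1}+\langle Ju^j-Ju^{j-1},y^{j-1}-y^j\rangle\le G_{j-1}.$$
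By (2.5), $G_1\le\Delta(0,u^1)\le(N\beta)^p$. Therefore
$$G_\ell\le e^{-(\ell-1)/N}(N\beta)^p\le N^{-2t}\beta^p.\tag{3.3}$$

Let $g=Ju^\ell$. From $\langle g,y^\ell-Az\rangle\ge0$ we get
$$\langle g,b^\ell\rangle\le\|g\|\beta\le\tfrac1q\|g\|^q+\tfrac1p\beta^p.$$
Hence $\frac1p\|b^\ell\|^p\le G_\ell+\frac1p\beta^p$, which proves the first estimate.

Write $\|g-Jb^\ell\|=d\beta^{p-1}$. By (2.4) and (3.3),
$$c\,d^t(K+d)^{q-t}\le N^{-2t}.$$
This shows first that $d\le K$, and then that $d\le KN^{-2}$. □

**Lemma 3.3.** *There are constants $\kappa\ge1$ and $N_0$, depending only on $p$, $s$ and the spaces, with the following property. Suppose that $N\ge N_0$, $\varepsilon=1$, $\|A\|\le N^\theta/\kappa$, $z\in\Gamma$ and $\Delta(z,x_0)\le1$. Then*
$$\tfrac1p\|b_k\|^p+\tfrac\tau2\|x_k-z\|^p\le4\qquad(1\le k\le N),\tag{3.4}$$
$$\frac1N\sum_{k=1}^N\langle Jb_k,y_k-A\xi\rangle\le\Delta(\xi,x_0)+1\qquad(\xi\in C).\tag{3.5}$$

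*Proof.* Put $d_k=Jb_k-Jb_{k-1}$. By (2.4) there is $c_1>0$ such that $\|b_{k-1}\|^p\le4p$ implies
$$\Delta(b_{k-1},b_k)\ge c_1\min\{\|d_k\|^t,\|d_k\|^q\}.$$
For $d,\delta\ge0$, the weighted arithmetic–geometric mean inequality gives both
$$N^{\theta-1}d\delta\le d^t+\delta^p+\tfrac1N\qquad\text{and}\qquad N^{\theta-1}d\delta\le d^q+\delta^p .$$
Take $\kappa=\max\{1,1/c_1,2/\tau\}$. Whenever $\|b_{k-1}\|^p\le4p$, we then have
$$\tfrac1N|\langle d_k,Ah\rangle|\le\Delta(b_{k-1},b_k)+\tfrac\tau2\|h\|^p+\tfrac1N,\qquad h\in E_1.\tag{3.6}$$

We argue by induction. Let $n\le N$, and assume that $\|b_k\|^p\le4p$ for $k<n$. Write $Jb_k=(2Jb_{k-1}-Jb_{k-2})+d_k-d_{k-1}$, where $d_0=0$. For $\xi\in C$, inequalities (2.2) and (2.3) and summation by parts give
$$\begin{aligned}\frac1N\sum_{k=1}^n\langle Jb_k,A(x_k-\xi)\rangle\le{}&\Delta(\xi,x_0)-\tau\|x_n-\xi\|^p-\tau\sum_{k=1}^n\|x_k-x_{k-1}\|^p\\&+\frac1N\langle d_n,A(x_n-\xi)\rangle-\frac1N\sum_{k=1}^{n-1}\langle d_k,A(x_{k+1}-x_k)\rangle.\end{aligned}$$
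On the other hand, (3.2) gives
$$\frac1N\sum_{k=1}^n\langle Jb_k,Ax_k-y_k\rangle=\frac1p\|b_n\|^p+\sum_{k=1}^n\Delta(b_{k-1},b_k).$$
Subtract this identity, and apply (3.6) to the $n$ terms that contain some $d_k$. We obtain
$$\frac1N\sum_{k=1}^n\langle Jb_k,y_k-A\xi\rangle+\frac1p\|b_n\|^p+\frac\tau2\|x_n-\xi\|^p\le\Delta(\xi,x_0)+1.\tag{3.7}$$
The same inequality holds with any smaller index in place of $n$.

Let $\rho$ be the maximum of the left side of (3.4) over $k\le n$. Since $\|A\|\le N$, we have $\beta_k\le\|x_k-z\|+\|b_{k-1}\|$, so $\beta_k^p\le K\rho$. Also $\|y_k-Az\|\le N(\beta_k+\|b_k\|)$. Lemma 3.2 and $\langle g_k,y_k-Az\rangle\ge0$ now give
$$\langle Jb_k,y_k-Az\rangle\ge-K_1\rho/N\qquad(k\le n)$$
for a constant $K_1$. Taking $\xi=z$ in (3.7) yields $\rho\le2+K_1\rho/N$. Thus $\rho\le4$ if $N\ge N_0:=2K_1$. This completes the induction, and (3.5) follows from (3.7) with $n=N$. □

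**Theorem 3.4.** *Let $(E_1,E_2)$ be a $(p,s)$-pair, let $B$ be maximal monotone, and let $z\in\Gamma$. If $N\ge N_0$ and $\varepsilon\ge\kappa\|A\|N^{-\theta}$, then the output $\bar x\in C$ of Algorithm 3.1 satisfies*
$$\|\bar x-z\|^p\le\frac8\tau\,\Delta(z,x_0),\qquad\operatorname{res}(\bar x)\le K\varepsilon\,(\|z\|+\|x_0\|).$$

*Proof.* Let $R>0$ satisfy $R^p\ge\Delta(z,x_0)$. Divide all points of $E_1$ by $R$ and all points of $E_2$ by $\varepsilon R$. The resulting sequences are those of Algorithm 3.1 with parameter $1$ in place of $\varepsilon$, for the data
$$C/R,\qquad A/\varepsilon,\qquad y\mapsto(\varepsilon R)^{1-p}B(\varepsilon Ry).$$
Lemma 3.3 applies to them. By (3.4) and convexity, the original output satisfies $\|\bar x-z\|^p\le8R^p/\tau$. This proves the first estimate.

Now take any $R>\|z\|+\|x_0\|$. Then $R^p\ge\Delta(z,x_0)$, and it suffices to show that the rescaled residual is at most $K$. In the rescaled variables, $x_0$, $x_k$, $\bar x$, $b_k$, $\beta_k$ and $g_k$ are bounded by $K$. Moreover $\|y_k-A\bar x\|\le KN$ and $\|g_k-Jb_k\|\le KN^{-2}$. Hence (3.5), with $\xi=\bar x$, gives
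$$\frac1N\sum_{k=1}^N\langle g_k,y_k-A\bar x\rangle\le K.$$
Put $u=A\bar x-Q_1A\bar x$. The monotonicity of $B$ gives
$$\langle Ju-g_k,A\bar x-u-y_k\rangle\ge0\qquad(1\le k\le N).$$
By (3.2), the average of $A\bar x-y_k$ is $b_N$. Averaging these inequalities therefore yields
$$\|u\|^p\le\langle Ju,b_N\rangle+\frac1N\sum_{k=1}^N\langle g_k,u\rangle+K\le K\big(\|u\|^{p-1}+\|u\|+1\big).$$
Thus $\|u\|\le K$. □

The algorithm can be attached to any strongly convergent method without changing its limit. In particular, a limit that also solves a fixed point problem is preserved. At the cost of a logarithm, no knowledge of $\|A\|$ is needed.

**Corollary 3.5.** *Let $\xi_N\to z\in\Gamma$ in norm. Let $\bar x_N$ be the output of Algorithm 3.1 with $x_0=\xi_N$ and $\varepsilon=N^{-\theta}\log N$. Then $\bar x_N\to z$ in norm, and $\operatorname{res}(\bar x_N)=O(N^{-\theta}\log N)$.*

*Proof.* Theorem 3.4 applies for all large $N$, and $\Delta(z,\xi_N)\to0$. □

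We now state the main theorem.

**Theorem 3.6.** *Let $2\le p<\infty$, $1<s\le2$ and $t=s/(s-1)$. The following estimates hold for all $n\ge2$.*

*(i) Every $(p,s)$-pair satisfies*
$$e_n(E_1,E_2)\le K\min\Big\{n^{-1/p},\ \Big(\frac{\log n}n\Big)^{\frac12(\frac1p+\frac1t)}\Big\}.$$

*(ii) There is a space $E$, isomorphic to $\ell_{\min\{p,t\}}$, such that $(E,E)$ is a $(p,s)$-pair and*
$$e_n(E,E)\ge c\,n^{-1/\min\{p,t\}}.$$

*(iii) For the $(p,2)$-pair $(\ell_p,\ell_2(\ell_p))$,*
$$e_n^{\rm ran}\ge c\,n^{-1/p}(\log n)^{-3/2},\qquad\text{whereas}\qquad e_n\le K\Big(\frac{\log n}n\Big)^{\frac14+\frac1{2p}}.$$

*Consequently, $e_n=o(n^{-1/p})$ for every $(p,s)$-pair if and only if $1/p+1/s<1$.*

*Proof.* The first bound in (i) is Lemma 2.4. For the second, apply Theorem 3.4 with $x_0=0$, $\varepsilon=\kappa\|A\|N^{-\theta}$ and the largest $N$ for which $N\ell\le n$. For large $n$ this $N$ is at least $c\sqrt{n/\log n}$. Lemma 2.4 covers the remaining values of $n$.

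The upper bound in (iii) is a case of (i). The two lower bounds are proved in Section 4. Finally, $1/p+1/s<1$ means $t<p$, so the last assertion follows from (i) and (ii). □

## 4. Worst-case examples

We fix an $(n-1)$-step method and treat the evaluation of the residual of its output as an $n$th query, with $r_n=1$. We answer the queries one at a time. Each answer prescribes one point of the graph of $B$. If these points together with $(Az,0)$ form a monotone set, then any maximal monotone extension of that set produces the same answers and has $Az$ as a zero.

In both examples the $k$th query determines a sequence $x_k\in c_0$. Put $n_0=0$, and choose $n_k>n_{k-1}$ maximizing $|x_k(l)|$ over $l>n_{k-1}$. Let $h_k=\pm\mathbf e_{n_k}$ be the signed unit vector with $\langle h_k,x_k\rangle\ge0$. We regard $h_k$ both as a vector and as a functional. Then
$$\langle h_k,x_k\rangle\ge|\langle h_i,x_k\rangle|\qquad(i\ge k).\tag{4.1}$$
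The $k$th answer will involve only $h_1,\dots,h_k$, so the procedure is well defined.

**Example 4.1.** Let $m=\min\{p,t\}$, $m'=m/(m-1)$ and $D=2\cdot6^m$. On sequences indexed by $0,1,2,\dots$ define
$$\nu(\alpha)^2=\|\alpha\|_2^2+\max\{\|\alpha\|_2,\|\alpha\|_1/D\}^2,\qquad\psi(x)=\sup_{\nu(\alpha)\le1}\langle\alpha,x\rangle.$$
Then $\|x\|_\infty/\sqrt2\le\psi(x)\le D\|x\|_\infty$. Let $E$ be $\ell_m$ with the equivalent norm
$$\|x\|=\big(\|x\|_m^m+\psi(x)^m\big)^{1/m}.$$
We take $E_1=E_2=E$, $A=I$ and $C=\{x:x(0)=1\}$.

**Lemma 4.2.** *The space $E$ is $m$-uniformly convex and $m'$-uniformly smooth, so $(E,E)$ is a $(p,s)$-pair. There is $\gamma>0$ with the following property. If $v\in E^*$, $\Lambda=\|v\|_\infty>0$ and $\|v\|_1\le2\Lambda$, then $u=J^{-1}v$ satisfies*
$$\|u\|\ge\tfrac12\Lambda^{q-1},\qquad|u(l)|\le\gamma\Lambda^{q-2}|v(l)|\quad\text{for all }l.\tag{4.2}$$

*Proof.* Clarkson's inequality for $\ell_m$ and the convexity of $\psi^m$ give $m$-uniform convexity.

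For smoothness, let $\nu(\alpha),\nu(\beta)\le1$ and $d=\|\alpha-\beta\|_{m'}$. Hölder's inequality gives $d^m\le(2D)^{m-2}\|\alpha-\beta\|_2^2$. By the parallelogram law,
$$\nu\big(\tfrac{\alpha+\beta}2\big)\le1-\tfrac18\|\alpha-\beta\|_2^2\le1-cd^m.$$
Hence, for $\|x\|=1$ and $\|h\|\le1$,
$$\psi(x+h)+\psi(x-h)-2\psi(x)\le\sup_{d\ge0}\big(d\|h\|-c\psi(x)d^m\big)\le K\psi(x)^{1-m'}\|h\|^{m'}.$$
Since $m\ge2\ge m'$, Taylor's formula bounds the second difference of $\psi^m$ by
$$K\psi(x)^{m-m'}\|h\|^{m'}+K\|h\|^2\le K\|h\|^{m'}.$$
The second difference of $\|\cdot\|_m^m$ is at most $K\|h\|^2$. Thus $\|x+h\|^m+\|x-h\|^m\le2+K\|h\|^{m'}$, which proves $m'$-uniform smoothness.

Since $\|\mathbf e_l\|\le2$, we have $\|v\|\ge\Lambda/2$. This gives the first part of (4.2). By homogeneity, it remains to prove $|u(l)|\le K|v(l)|$ when $\|v\|=\|u\|=1$.

In this case $\|v\|_1\le4$. Since $\langle v,u\rangle=1$, we get $\|u\|_\infty\ge1/4$ and $\psi(u)\ge1/6$. The set $\{\nu\le1\}$ is weakly compact in $\ell_{m'}$ and invariant under changes of signs. Choose $\alpha$ in it with $\langle\alpha,u\rangle=\psi(u)$ and $\alpha(l)u(l)\ge0$ for all $l$. Then $\nu(\alpha)=1$. By the smoothness of $E$,
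$$v(l)=|u(l)|^{m-2}u(l)+\psi(u)^{m-1}\alpha(l).$$
It follows that $|\alpha(l)|\le6^{m-1}|v(l)|$, and so $\|\alpha\|_1/D\le1/3$. As $\nu(\alpha)=1$, this forces $\|\alpha\|_2>\|\alpha\|_1/D$. Therefore $\nu=\sqrt2\|\cdot\|_2$ on an $\ell_1$-neighbourhood of $\alpha$.

The function $\langle\cdot,u\rangle-\psi(u)\nu(\cdot)$ attains its maximum at $\alpha$. Differentiating it gives $u=2\psi(u)\alpha$. Hence $|u(l)|\le2\cdot6^{m-1}|v(l)|$. □

Let $f(a)=\frac{2\gamma}{q-1}a^{q-1}$, which is increasing and concave on $[0,\infty)$. For $\lambda\in\mathbb R^n_+$ put
$$F_i(\lambda)=\int_0^1f(\lambda_1+\dots+\lambda_{i-1}+\sigma\lambda_i)\,d\sigma.$$

**Lemma 4.3.** *For $\lambda,\lambda'\in\mathbb R_+^n$, we have $\sum_i(\lambda_i-\lambda_i')(F_i(\lambda)-F_i(\lambda'))\ge0$.*

*Proof.* Let $a,b:[0,n]\to\mathbb R_+$ interpolate linearly the partial sums of $\lambda$ and $\lambda'$. The sum in the statement equals $\int_0^n(f(a)-f(b))(\dot a-\dot b)$.

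For $a\ge b$ put $G(a,b)=\int_b^a(f(a)-f(\sigma))\,d\sigma\ge0$, and extend $G$ symmetrically. Where $a>b$, concavity and $\dot a\ge0$ give
$$\dot G=(a-b)f'(a)\dot a-(f(a)-f(b))\dot b\le(f(a)-f(b))(\dot a-\dot b).$$
The same bound holds where $a<b$, and both sides vanish on intervals where $a=b$. Integrate, using $G(0,0)=0$. □

*Proof of Theorem 3.6(ii).* Put $a_i=\mathbf e_0+h_i$ and $v(\lambda)=\sum_i\lambda_ia_i$. For the query $(x_k,r_k)$, put
$$y(\lambda)=x_k-r_k^{q-1}J^{-1}v(\lambda).$$
We claim that some $\lambda\ge0$ supported in $\{1,\dots,k\}$ satisfies
$$\langle a_i,y(\lambda)\rangle\le F_i(\lambda),\quad\text{with equality if }\lambda_i>0,\tag{4.3}$$
for all $i\le k$.

To see this, let $\Psi_i(\lambda)=F_i(\lambda)-\langle a_i,y(\lambda)\rangle$ and $\Lambda=\sum_i\lambda_i$. For large $\Lambda$,
$$\langle\Psi(\lambda),\lambda\rangle\ge r_k^{q-1}\|v(\lambda)\|^q-\|v(\lambda)\|\|x_k\|>0.$$
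Apply Lemma 2.2 on $\{\lambda\in\mathbb R^k_+:\Lambda\le\rho\}$ with $\rho$ large. The solution has $\langle\Psi(\lambda),\lambda\rangle\le0$, so $\Lambda<\rho$, and (4.3) follows. We answer $y=y(\lambda)$, which prescribes the graph point $(y,v(\lambda))$.

Condition (4.3) also holds for $i>k$, whatever the later choices are. If $\Lambda=0$, this follows from (4.1). If $\Lambda>0$, then (4.1), (4.2) and the concavity of $f$ give
$$\langle a_i-a_k,y\rangle\le\gamma\Lambda^{q-2}\lambda_k=\tfrac12f'(\Lambda)\lambda_k\le f(\Lambda)-F_k(\lambda)=F_i(\lambda)-F_k(\lambda).$$

The point $z=\mathbf e_0-\sum_{i=1}^nh_i$ lies in $C$ and has $\langle a_i,z\rangle=0$ for all $i$. So $(z,0)$ satisfies the same conditions with $\lambda=0$. For any two of these graph points, (4.3) and Lemma 4.3 give
$$\langle v(\lambda)-v(\lambda'),y-y'\rangle\ge\sum_i(\lambda_i-\lambda'_i)(F_i(\lambda)-F_i(\lambda'))\ge0.$$
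Thus the prescribed set is monotone.

For the output $x_n\in C$, let $u=x_n-y$. By (4.1), (4.3) and (4.2),
$$1\le\langle a_n,x_n\rangle\le f(\Lambda)+2\|u\|\le\Big(\frac{4\gamma}{q-1}+2\Big)\|u\|.$$
Hence $\operatorname{res}(x_n)\ge c$, while $\|z\|\le R:=(1+D)(n+1)^{1/m}$. □

**Example 4.4.** Let $E_1=C=\ell_p$ and $E_2=\ell_2(\ell_p)$, with blocks numbered $0,1,2,\dots$. The space $E_2$ is $p$-uniformly convex and 2-uniformly smooth [9]. Let $L=\lceil\log_2n\rceil+2$ and
$$Ax=(0,\underbrace{x,\dots,x}_{L},0,\dots),\qquad\|A\|=\sqrt L.$$

Let $\Sigma$ be the probability simplex in $\mathbb R^n$. Put $\varphi(S)=S\log(nS)$ and $\eta=(q-1)/8$. For $\lambda\in\Sigma$ define
$$S_i=\frac1n+\sum_{l>i}\lambda_l,\qquad M_i(\lambda)=\frac in+\eta S_{i-1}^{2-q}\lambda_i^{q-1}-\int_0^1\varphi(S_i+\sigma\lambda_i)\,d\sigma.$$

We distribute $\lambda$ among the blocks according to the size of the tails $S_i\in[1/n,2]$. For $1\le j\le L$ let
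$$\chi_j(S)=\cos^2\big(\tfrac\pi2(\log_2S+j-2)\big)\quad\text{if }2^{1-j}\le S\le2^{3-j},$$
and $\chi_j(S)=0$ otherwise. These functions sum to one on $[1/n,2]$. Put $\lambda^j_i=\chi_j(S_{i-1})\lambda_i$. Then
$$\sum_j\lambda^j=\lambda,\qquad\|\lambda^j\|_1\le2^{3-j},\qquad W:=\sum_j\|\lambda^j\|_q^2\le1.$$
The second bound follows by considering the first $i$ with $S_{i-1}\le2^{3-j}$. Finally, define
$$V(\lambda)=\frac12\Big(\sqrt{4-W}\,\mathbf e_1,\ \sum_i\lambda_i^1h_i,\ \dots,\ \sum_i\lambda^L_ih_i,\ 0,\dots\Big)\in E_2^*,\qquad U(\lambda)=J^{-1}V(\lambda).$$
Both are unit vectors, and $A^*V(\lambda)=\frac12\sum_i\lambda_ih_i$.

**Lemma 4.5.** *There is $c_0\in(0,1]$, depending only on $p$, such that for all $\lambda,\lambda'\in\Sigma$,*
$$c_0\langle V(\lambda)-V(\lambda'),U(\lambda)-U(\lambda')\rangle\le\frac12\sum_i(\lambda_i-\lambda_i')\big(M_i(\lambda)-M_i(\lambda')\big).\tag{4.4}$$

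*Proof.* Let $d=\lambda-\lambda'$ and $H_i=\sum_{l>i}d_l$. Along the segment $\lambda(\sigma)=\lambda'+\sigma d$, $0<\sigma<1$, put
$$\omega_i=\frac{\lambda_i(\sigma)}{S_{i-1}(\sigma)}\le1,\qquad\mathcal E(\sigma)=\sum_i\big(\omega_i^{q-2}d_i^2+\omega_iH_{i-1}^2\big).$$
Indices with $\lambda_i=\lambda_i'=0$ contribute nothing and are omitted. We compare both sides of (4.4) with $\int_0^1\mathcal E$.

*The right side.* Fix $\sigma$, and let $S$ and $H$ be the piecewise linear interpolants of $(S_i)$ and $(H_i)$ on $[0,n]$. Then $H(0)=H(n)=0$. The integral terms in the $M_i$ contribute to $\frac d{d\sigma}\sum_id_iM_i(\lambda(\sigma))$ the amount
$$\int_0^n\varphi'(S)HH'=\frac12\int_0^n\frac{|S'|}S H^2\ge\frac18\sum_i\omega_iH_{i-1}^2 .$$
Here we used $\varphi''(S)=1/S$ and $\int_{i-1}^iH^2\ge H_{i-1}^2/4$. The other terms contribute
$$\eta\sum_i\big((q-1)\omega_i^{q-2}d_i^2+(2-q)\omega_i^{q-1}H_{i-1}d_i\big).$$
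By Young's inequality and $\omega_i^q\le\omega_i$,
$$\omega_i^{q-1}|H_{i-1}d_i|\le\frac{q-1}2\,\omega_i^{q-2}d_i^2+\frac{\omega_iH_{i-1}^2}{2(q-1)}.$$
So the total is at least $(q-1)^2\mathcal E/16$. The right side of (4.4) is therefore at least $c\int_0^1\mathcal E$.

*The left side.* Let $\mathbf j$ be the gradient of $\frac12\|\cdot\|_q^2$. On the unit sphere of $E_2^*$, the map $J^{-1}$ acts as $\mathbf j$ in each block. Put
$$\Theta_j=\langle\lambda^j-\lambda'^j,\mathbf j\lambda^j-\mathbf j\lambda'^j\rangle\ge\big(\|\lambda^j\|_q-\|\lambda'^j\|_q\big)^2.$$
The function $a\mapsto\sqrt{4-\|a\|_2^2}$ is 1-Lipschitz on the unit ball of $\mathbb R^L$. Hence the pairing on the left of (4.4) is at most $\frac12\sum_j\Theta_j$.

Let $a,a'\in\mathbb R_+^n$ have $\ell_q$-norms at most $\delta$. At an interior point $b$ of the segment joining them, the Cauchy–Schwarz inequality bounds the second derivative of $\frac12\|\cdot\|_q^2$ in the direction $a-a'$ by $\delta^{2-q}\sum_ib_i^{q-2}(a_i-a_i')^2$. Integration gives
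$$\langle a-a',\mathbf ja-\mathbf ja'\rangle\le\frac{\delta^{2-q}}{q-1}\sum_i(a_i-a_i')(a_i^{q-1}-a_i'^{\,q-1})\le K\delta^{2-q}\sum_i\big(a_i^{q/2}-a_i'^{\,q/2}\big)^2.$$
Taking $\delta=2^{3-j}$, we find
$$\Theta_j\le K2^{-j(2-q)}\int_0^1\sum_i\Big|\frac d{d\sigma}\big(\chi_j(S_{i-1})\lambda_i(\sigma)\big)^{q/2}\Big|^2d\sigma.$$
The function $\chi_j^{q/2}$ is Lipschitz in $\log S$, uniformly in $j$. So the squared derivative is at most
$$KS_{i-1}^{q-2}\big(\omega_i^{q-2}d_i^2+\omega_i^qH_{i-1}^2\big).$$
It vanishes unless $2^{1-j}\le S_{i-1}\le2^{3-j}$, which holds for at most three values of $j$. Therefore $\sum_j\Theta_j\le K\int_0^1\mathcal E$, and (4.4) follows. □

*Proof of the lower bound in Theorem 3.6(iii).* Let the $k$th query be $(Ax_k,r_k)$, and put $\xi_i=\langle h_i,x_k\rangle$. By Lemma 2.2 there is $\lambda\in\Sigma$, supported in $\{1,\dots,k\}$, such that
$$\xi_i-M_i(\lambda)\le\sum_l\lambda_l\big(\xi_l-M_l(\lambda)\big)\tag{4.5}$$
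for all $i\le k$. Since $S_k=1/n$, $\varphi(1/n)=0$ and $\varphi'\ge1$ on $[1/n,2]$, we have
$$M_k(\lambda)\le\frac kn+\eta\Big(\frac1n+\lambda_k\Big)-\frac{\lambda_k}2\le\frac{k+1}n.$$
For $i>k$ we have $M_i(\lambda)=i/n$, and $\xi_i\le\xi_k$ by (4.1). Thus (4.5) holds for every $i\le n$.

Put $V_k=V(\lambda)$, $U_k=U(\lambda)$ and $\rho_k=c_0r_k^{q-1}\le c_0$. We answer
$$y_k=Ax_k-\rho_kU_k,$$
which prescribes the graph point $(y_k,c_0^{p-1}V_k)$. For two queries $k$ and $l$, condition (4.5) and Lemma 4.5 give
$$\begin{aligned}\langle V_k-V_l,Ax_k-Ax_l\rangle&\ge c_0\langle V_k-V_l,U_k-U_l\rangle\\&\ge\rho_k(1-\langle V_l,U_k\rangle)+\rho_l(1-\langle V_k,U_l\rangle)\\&=\langle V_k-V_l,\rho_kU_k-\rho_lU_l\rangle.\end{aligned}$$
Hence $\langle V_k-V_l,y_k-y_l\rangle\ge0$.

Now let $z=-(4+\varphi(2))\sum_{i=1}^nh_i$. Take $i=k$ in (4.5), and use $\xi_k\ge0$, $M_k\le2$ and $M_l\ge-\varphi(2)$. This gives $\sum_l\lambda_l\xi_l\ge-2-\varphi(2)$. Consequently
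$$\langle V_k,y_k-Az\rangle=\frac12\Big(\sum_l\lambda_l\xi_l+4+\varphi(2)\Big)-\rho_k\ge1-\rho_k\ge0.$$
So the prescribed points and $(Az,0)$ form a monotone set.

The residual of the output is $\rho_n=c_0$. With $R=\|z\|=(4+2\log 2n)\,n^{1/p}$, we have $\|A\|R\le Kn^{1/p}(\log n)^{3/2}$. This proves the bound and completes the proof of Theorem 3.6. □

## 5. Conclusion

For deterministic methods with resolvent parameters at most one, the order $n^{-1/p}$ can be improved for all $(p,s)$-pairs exactly when $1/p+1/s<1$. If this inequality fails, $n^{-1/p}$ is the optimal order for the class. If it holds, Algorithm 3.1 gives a better exponent, but no method confined to the range of $A$ does so throughout the class.

In the accelerated range $t<p$, Theorem 3.6 places the best exponent for the class between $\frac12(\frac1p+\frac1t)$ and $\frac1t$. Its exact value is not determined here.
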